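# Stick-breaking representations of vectors of Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dependent Dirichlet processes are usually built either by coupling stick-breaking weights or by normalizing a vector of gamma completely random measures. We study when the second construction is an instance of the first. Consider a homogeneous gamma vector with finitely or countably many identically distributed coordinates, and any given total mass. We prove that a single ordering of the atoms gives every coordinate its usual stick-breaking form, with sticks independent of that coordinate's total, if and only if the Lévy measure is an integral of exponentially rescaled distributions with exponential margins. For the normalized vector, the same condition characterizes the existence of a representation at all values of the total mass. For compound random measures with infinitely many independent scores one value is enough, and the condition becomes self-decomposability of the directing measure. We obtain explicit stationary sticks for the vector of Leisen, Lijoi and Spanò, which answers a question they left open, and we show that some standard vectors have no representation at any total mass.

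**Keywords and phrases:** Bayesian nonparametrics, completely random measure, compound random measure, dependent Dirichlet process, self-decomposability, size-biased order, stick-breaking.

## 1. Introduction

The Dirichlet process owes much of its success to having two very different descriptions. Let $P_0$ be a non-atomic probability measure on a Polish space $\mathbb X$, and let $c>0$ be the total mass parameter. Ferguson [7] obtains the Dirichlet process with base measure $cP_0$ as $\tilde p=\tilde\mu/\tilde\mu(\mathbb X)$, where $\tilde\mu$ is a gamma completely random measure (CRM). Sethuraman [20] obtains it as

$$\tilde p=\sum_{i\ge1}V_i\prod_{j<i}(1-V_j)\,\delta_{Y_i},\qquad V_i\overset{\text{iid}}{\sim}\mathrm{Beta}(1,c),\quad Y_i\overset{\text{iid}}{\sim}P_0. \tag{1}$$

The first description gives access to Poisson calculus, and hence to moments, partition probabilities and posterior laws. The second underlies many sampling algorithms. For a single random probability measure one moves freely between the two.

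### 1.1. Dependent Dirichlet processes

When data come in groups labelled by $z\in\mathcal Z$, one needs a vector $\tilde{\boldsymbol p}=(\tilde p_z)_{z\in\mathcal Z}$, and the two descriptions have led to two families of priors. The first originates with MacEachern [14]. Its version with common atoms is

$$\tilde p_z=\sum_{i\ge1}\omega_{i,z}\,\delta_{Y_i},\qquad \omega_{i,z}=V_{i,z}\prod_{j<i}(1-V_{j,z}), \tag{2}$$

where, for each $z$, the sticks $(V_{i,z})_{i\ge1}$ are i.i.d. $\mathrm{Beta}(1,c)$. Usually the vectors $\boldsymbol V_i=(V_{i,z})_z$ are i.i.d. too, so that the prior is specified by a copula [1]. See [17] for a review. The second family normalizes a vector of CRMs, built for instance from Lévy copulas [5], superpositions [13], compound random measures [9] or hierarchies [4].

Leisen, Lijoi and Spanò [12] introduced the gamma vector with $\mathcal Z=\{1,\dots,n\}$ and Lévy density

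$$\sum_{i=0}^{n-1}\frac{(n-1)!}{(n-1-i)!}\,\frac{e^{-|\boldsymbol y|}}{|\boldsymbol y|^{i+1}},\qquad |\boldsymbol y|=y_1+\dots+y_n. \tag{3}$$

They view its normalization as a dependent Dirichlet process with common atoms, and they leave open which dependence among the sticks produces it [12, Section 1.1].

Their question rests on a more basic one. Each coordinate takes the form (1) when its atoms are listed in size-biased order. Formula (2), however, requires one order that is size-biased for all coordinates at once, and it is not clear that such an order exists. For a single random measure, size-biased orders and their sticks are well understood [15, 6, 8]. We know of no earlier result on the simultaneous problem.

### 1.2. Main results and outline of the paper

Let $\tilde{\boldsymbol\mu}$ be a gamma CRM vector with intensity $c\,\nu\otimes P_0$, indexed by a finite or countable set, and let $\tilde{\boldsymbol p}$ be its normalization. In (2) we allow any joint law of the sticks that is compatible with the stated margins. A representation of $\tilde{\boldsymbol\mu}$ is a representation of $\tilde{\boldsymbol p}$ in which, as in one dimension, each $\tilde\mu_z(\mathbb X)$ is independent of the sticks of coordinate $z$.

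Our main result, Theorem 1, states that for any given $c$ the vector $\tilde{\boldsymbol\mu}$ has a representation if and only if

$$\nu(A)=\int_0^\infty K_s(e^sA)\,ds\qquad\text{for all Borel sets }A, \tag{4}$$

where each $K_s$ is a probability distribution with standard exponential margins. The same condition is necessary and sufficient for $\tilde{\boldsymbol p}$ to have a representation at every $c$, as is needed when $c$ is itself given a prior on $(0,\infty)$. Thus the representable vectors are exactly those generated by a family of ordinary copulas indexed by $s$. Sufficiency is a multivariate reading of Bondesson's series [2]. The substance of the theorem is necessity, since a common order could depend on all the jumps in an arbitrary way.

We then describe the sticks. They can be taken stationary for every $c$ exactly when $K_s$ can be taken constant. The vector (3) corresponds to the independence copula, and its sticks have an explicit law. On the other hand, the $\boldsymbol V_i$ are never i.i.d. unless all the coordinates coincide.

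Finally, we study $\tilde{\boldsymbol p}$ at a single value of $c$. Representations exist below a critical mass $c^*\in[0,\infty]$ and not above it. For compound random measures with infinitely many independent scores, Theorem 2 shows that $c^*=\infty$ if the directing measure is self-decomposable and $c^*=0$ otherwise. For Clayton Lévy copulas $c^*=0$. An example shows that $0<c^*<\infty$ can also occur; we do not determine the value of $c^*$ in such cases.

Section 2 restates the problem in terms of the jumps, and Section 3 proves Theorem 1. Section 4 deals with the dependence among the sticks, and Section 5 with normalized vectors of given total mass.

## 2. Gamma CRM vectors and size-biased orders

Let $\mathcal Z$ be finite or countable, with at least two elements. An arbitrary pair of distinct elements will be labelled $1,2$. Set $\mathbb S=(0,\infty)^{\mathcal Z}$ and $\rho(dy)=y^{-1}e^{-y}dy$. Throughout, $\nu$ is a measure on $\mathbb S$ whose one-dimensional margins all equal $\rho$, and

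$$\tilde\mu_z=\sum_i J_{i,z}\,\delta_{X_i},\qquad \tilde p_z=\frac{\tilde\mu_z}{\tilde\mu_z(\mathbb X)},$$

where the $(\boldsymbol J_i,X_i)$ are the points of a Poisson process with intensity $c\,\nu\otimes P_0$. Jumps with some zero coordinates are excluded because all the weights in (2) are positive.

**Definition.** The vector $\tilde{\boldsymbol p}$ has a *stick-breaking representation* if it is equal in law to $(\sum_i\omega_{i,z}\delta_{Y_i})_z$, where $(V_{i,z})_i$ is i.i.d. $\mathrm{Beta}(1,c)$ for each $z$. The vector $\tilde{\boldsymbol\mu}$ has one if it is equal in law to $(T_z\sum_i\omega_{i,z}\delta_{Y_i})_z$, where in addition each $T_z$ is independent of $(V_{i,z})_i$. In both cases the $Y_i$ are i.i.d. from $P_0$ and independent of the other variables.

We recall the one-dimensional facts. Let $S_1<S_2<\cdots$ be the arrival times of a Poisson process of rate $c$, with $S_0=0$. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of the $S_i$, and put

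$$\xi_i=\xi_i^{(c)}=e^{-S_i}E_i .$$

This is Bondesson's series for the gamma CRM [2, 3]. Under the substitution $t=e^s-1$, the intensity of the points $(S_i,\xi_i)$ becomes

$$c\,e^{s}\exp(-e^sy)\,ds\,dy=c\,\rho(dy)\;ye^{-ty}\,dt. \tag{5}$$

Hence $(\xi_i)$ arises by giving each point $y$ of a Poisson process with intensity $c\rho$ an independent exponential clock of rate $y$, and listing the points as their clocks ring. This is the size-biased order. It is classical that the sticks $\xi_i/\sum_{j\ge i}\xi_j$ are i.i.d. $\mathrm{Beta}(1,c)$ and independent of $\sum_i\xi_i\sim\mathrm{Gamma}(c,1)$; see [15].

Call a random sequence $(\boldsymbol y_i)_{i\ge1}$ in $\mathbb S$ an *enumeration* if $\sum_i\delta_{\boldsymbol y_i}$ is a Poisson process with intensity $c\nu$. Its totals and sticks are $T_z=\sum_iy_{i,z}$ and $V_{i,z}=y_{i,z}/\sum_{j\ge i}y_{j,z}$, so that

$$y_{i,z}=T_z\,V_{i,z}\prod_{j<i}(1-V_{j,z}). \tag{6}$$

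**Lemma 1.** *The vector $\tilde{\boldsymbol p}$ has a stick-breaking representation if and only if some enumeration has i.i.d. $\mathrm{Beta}(1,c)$ sticks in each coordinate. The vector $\tilde{\boldsymbol\mu}$ has one if and only if some enumeration satisfies $(y_{i,z})_i\overset d=(\xi_i)_i$ for each $z$. The representation and the enumeration can be taken to have the same sticks.*

*Proof.* Given such an enumeration, attach independent locations $Y_i\sim P_0$ and use the marking theorem. Conversely, by the transfer theorem [10, Theorem 6.10], a representation can be made to hold almost surely on an extension of the space carrying $\tilde{\boldsymbol\mu}$. The $Y_i$ then list each atom exactly once, and $y_{i,z}=\tilde\mu_z(\{Y_i\})$ is the required enumeration. □

## 3. Connection with copulas

Our goal is the following characterization.

**Theorem 1.** *For a measure $\nu$ on $\mathbb S$ with margins $\rho$, the following are equivalent.*

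*(i) $\tilde{\boldsymbol\mu}$ has a stick-breaking representation for some $c>0$.*

*(ii) $\tilde{\boldsymbol\mu}$, and hence $\tilde{\boldsymbol p}$, has a stick-breaking representation for every $c>0$.*

*(iii) $\tilde{\boldsymbol p}$ has a stick-breaking representation for an unbounded set of values of $c$.*

*(iv) Identity (4) holds for a probability kernel $(K_s)_{s>0}$ on $\mathbb S$ such that every margin of every $K_s$ is standard exponential.*

The proof needs two lemmas. The first extracts the kernel from orders that are approximately size-biased at large total mass.

**Lemma 2.** *Let $c_k\to\infty$, and let $(\boldsymbol y^{(k)}_i)_{i\ge1}$ be random sequences in $\mathbb S$ such that*

*(a) $\sum_i\mathbb P[\boldsymbol y_i^{(k)}\in\cdot\,]\le c_k\nu$ for each $k$;*

*(b) $y^{(k)}_{\lceil c_ks\rceil,z}$ converges in law to $e^{-s}E_1$, for each $s>0$ and each $z$.*

*Then (iv) holds.*

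*Proof.* Let $S$ be standard exponential and independent of the sequences, and put $\boldsymbol W^{(k)}=e^S\boldsymbol y^{(k)}_{\lceil c_kS\rceil}$. By (b) and dominated convergence, each pair $(S,W_z^{(k)})$ converges in law to two independent standard exponentials. Tightness in a countable product follows from tightness of the coordinates. So, along a subsequence, $(S,\boldsymbol W^{(k)})$ converges in law to some $(S,\boldsymbol W)$ in $(0,\infty)\times\mathbb S$.

Let $K_s$ be the law of $\boldsymbol W$ given $S=s$. Each $W_z$ is standard exponential and independent of $S$. After a modification on a null set, every $K_s$ therefore has standard exponential margins. Let $\nu'$ be the right-hand side of (4). By (5), its margins equal $\rho$. For continuous $f\ge0$, the portmanteau theorem and (a) give

$$\int f\,d\nu'=\mathbb E\big[e^Sf(e^{-S}\boldsymbol W)\big]\le\liminf_k\int_0^\infty\mathbb Ef\big(\boldsymbol y^{(k)}_{\lceil c_ks\rceil}\big)\,ds=\liminf_k\frac1{c_k}\sum_i\mathbb Ef\big(\boldsymbol y_i^{(k)}\big)\le\int f\,d\nu .$$

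Apply this to $f=y_1h$ and to $f=y_1(1-h)$, with $h:\mathbb S\to[0,1]$ continuous. Since $\int y_1\,d\nu'=\int y_1\,d\nu=1$, both inequalities are equalities. Hence $\nu'=\nu$. □

To start from a single value of $c$, we shall raise the intensity by a change of measure. A density that depends on coordinate $z$ alone preserves the size-biased property of that coordinate, but a priori not of the others. The next lemma makes the densities attached to different coordinates nearly equal. Its logarithmic cutoff is borrowed from proofs of the Mermin–Wagner theorem in statistical mechanics; see [16].

**Lemma 3.** *Assume (i). There are functions $\gamma_L:(0,\infty)\to[0,1]$, $L>1$, equal to $1$ on $[e^{-L},\infty)$ and to $0$ on $(0,e^{-L^2}]$, such that*

$$\varepsilon_L:=\sup_{z,z'}\int\{\gamma_L(y_z)-\gamma_L(y_{z'})\}^2\,\nu(d\boldsymbol y)\longrightarrow0\qquad\text{as }L\to\infty .$$

*Proof.* Put $\gamma_L(y)=\Phi_L(-\log y)$, where $\Phi_L(u)$ equals $1$ for $u\le L$, equals $2-\log u/\log L$ for $L\le u\le L^2$, and vanishes for $u\ge L^2$. Set $u_i=-\log\xi_i=S_i-\log E_i$ and $m_i=i/c$. For the enumeration given by Lemma 1,

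$$c\int\{\gamma_L(y_z)-\gamma_L(y_{z'})\}^2d\nu=\sum_i\mathbb E\{\gamma_L(y_{i,z})-\gamma_L(y_{i,z'})\}^2\le4\sum_i\mathbb E\{\Phi_L(u_i)-\Phi_L(m_i)\}^2 .$$

The last sum does not depend on $z,z'$. With constants $C$ depending only on $c$, one has $\mathbb E(u_i-m_i)^2\le Ci$ and $\mathbb E(u_i-m_i)^4\le Ci^2$. So the events $B_i=\{|u_i-m_i|>m_i/2\}$ satisfy $\mathbb P(B_i)\le Ci^{-2}$. As $\Phi_L\to1$ pointwise, their contribution to the sum tends to zero by dominated convergence.

Outside $B_i$, the difference $|\Phi_L(u_i)-\Phi_L(m_i)|$ vanishes if $m_i\ge2L^2$. Otherwise it is at most $2|u_i-m_i|/(m_i\log L)$, because $|\Phi_L'(u)|\le1/(u\log L)$ for almost every $u>0$. The remaining contribution is thus at most $C(\log L)^{-2}\sum_{i\le2cL^2}i^{-1}$, which tends to zero. □

*Proof of Theorem 1.* Clearly (ii) implies (i) and (iii).

*(iv) implies (ii).* Given $(S_i)$, draw $\boldsymbol W_i\sim K_{S_i}$ independently, and set

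$$\boldsymbol y_i=e^{-S_i}\boldsymbol W_i. \tag{7}$$

By (4) and the marking and mapping theorems, this is an enumeration. For each $z$, the $W_{i,z}$ are i.i.d. standard exponentials independent of $(S_i)$. Hence $(y_{i,z})_i\overset d=(\xi_i)_i$, and Lemma 1 applies.

*(iii) implies (iv).* Take the enumerations of Lemma 1 along a sequence $c\to\infty$, and put $i=\lceil cs\rceil$ in (6). Then $T_z/c\to1$ and $\prod_{j<i}(1-V_{j,z})\to e^{-s}$ in probability, while $cV_{i,z}$ converges in law to $E_1$. Slutsky's theorem gives condition (b) of Lemma 2, and (a) holds with equality.

*(i) implies (iv).* Let $(\boldsymbol y_i)$ be an enumeration at mass $c$ with $(y_{i,z})_i\overset d=(\xi_i)_i$ for each $z$. Fix $k\ge1$ and put $c_k=c+k$. Define

$$r_L=1+\frac kc\,\gamma_L^2,\qquad D_z=\exp\Big\{-k\int\gamma_L^2\,d\rho\Big\}\prod_i r_L(y_{i,z}),\qquad d\mathbb Q_z=D_z\,d\mathbb P .$$

The integral is finite, and only finitely many factors differ from one. By the generating functional of the Poisson process, $\mathbb Q_z$ is a probability measure under which $\sum_i\delta_{\boldsymbol y_i}$ is Poisson with intensity

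$$\{c+k\gamma_L^2(y_z)\}\,\nu(d\boldsymbol y)\le c_k\,\nu(d\boldsymbol y). \tag{8}$$

The map $x\mapsto\sqrt{c+kx^2}$ is $\sqrt k$-Lipschitz, so the same functional gives

$$\mathbb E\sqrt{D_zD_{z'}}=\exp\Big\{-\frac c2\int\Big(\sqrt{r_L(y_z)}-\sqrt{r_L(y_{z'})}\Big)^2d\nu\Big\}\ge e^{-k\varepsilon_L/2}.$$

By the usual bound on total variation in terms of Hellinger affinity,

$$\sup_z\,d_{\rm TV}(\mathbb Q_z,\mathbb Q_1)\le\sqrt{1-e^{-k\varepsilon_L}}\le\sqrt{k\varepsilon_L}. \tag{9}$$

Now consider the sequence $(y_{i,z})_i$ under $\mathbb Q_z$. The density $D_z$ is a symmetric function of this sequence. In the description (5), it changes the intensity of the jumps to $(c+k\gamma_L^2)\rho$ and leaves the conditional law of the clocks unchanged. The sequence is therefore distributed as $(\xi_i^{(c_k)})_i$ after each term $y$ has been deleted, independently, with probability $k\{1-\gamma_L^2(y)\}/c_k$. No term larger than $e^{-L}$ is deleted. Hence, as $L\to\infty$, the law of its first $\lceil c_k^2\rceil$ terms converges in total variation to that of the first $\lceil c_k^2\rceil$ terms of $(\xi_i^{(c_k)})_i$. Neither law depends on $z$.

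By Lemma 3, we can choose $L=L_k$ so that this distance and the bound (9) are both at most $1/k$. Let $(\boldsymbol y_i^{(k)})_i$ have the law of $(\boldsymbol y_i)_i$ under the corresponding $\mathbb Q_1$. Condition (a) of Lemma 2 follows from (8). For every $z$ and every $s\le c_k$, the law of $y^{(k)}_{\lceil c_ks\rceil,z}$ is within $2/k$ of the law of $\xi^{(c_k)}_{\lceil c_ks\rceil}$. The latter converges to the law of $e^{-s}E_1$. So (b) holds too, and Lemma 2 completes the proof. □

The theorem limits how weak the dependence in a representable vector can be.

**Corollary 1.** *Under the conditions of Theorem 1, $\operatorname{corr}(\tilde\mu_1(A),\tilde\mu_2(A))\ge1-\pi^2/12$ whenever $P_0(A)>0$. If $\mathcal Z$ is infinite and $\nu$ is exchangeable, the correlation is at least $1/2$. Both bounds are attained.*

*Proof.* The correlation equals $\int y_1y_2\,d\nu=\int_0^\infty e^{-2s}\int w_1w_2\,K_s(d\boldsymbol w)\,ds$. The inner integral is smallest for the countermonotone coupling, where it equals $\int_0^1\log u\,\log(1-u)\,du=2-\pi^2/6$.

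For any $n$ coordinates, Jensen's inequality gives $\sum_{z\ne z'}\int w_zw_{z'}\,dK_s\ge n^2-2n$. Their average correlation is thus at least $(n-2)/(2n-2)$, and we let $n\to\infty$. The value $1/2$ is attained when every $K_s$ is the product measure. □

## 4. The dependence among the sticks

### 4.1. Stationary sticks

In MacEachern's construction, all the stick vectors usually share one copula. We first identify the gamma vectors compatible with this requirement.

**Proposition 1.** *The following are equivalent.*

*(a) For an unbounded set of values of $c$, $\tilde{\boldsymbol p}$ has a representation with identically distributed $\boldsymbol V_i$.*

*(b) For every $c$, $\tilde{\boldsymbol\mu}$ has a representation in which $(\boldsymbol V_i)_i$ is stationary.*

*(c) Condition (iv) of Theorem 1 holds with $K_s=K$ not depending on $s$.*

*In this case one may take*

$$V_{i,z}=\frac{W_{i,z}}{W_{i,z}+G_{i,z}},\qquad G_{i,z}=\sum_{j>i}U_{i+1}\cdots U_j\,W_{j,z}, \tag{10}$$

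*where the $U_i\sim\mathrm{Beta}(c,1)$ and the $\boldsymbol W_i\sim K$ are all independent.*

*Proof.* Under (c), the sticks of (7) are given by (10), with $U_i=e^{-(S_i-S_{i-1})}$. They are a fixed function of the shifts of an i.i.d. sequence, which proves (b). Clearly (b) implies (a).

Under (a), the vectors $c\boldsymbol V_1$ are tight as $c\to\infty$. Along a subsequence, they converge in law to some $K$ with standard exponential margins. By (6) and the limits used in proving that (iii) implies (iv), $e^s\boldsymbol y_{\lceil cs\rceil}$ converges in law to $K$ for every $s$. So in the proof of Lemma 2 the limit $\boldsymbol W$ has law $K$ and is independent of $S$. This gives (c). □

For finite $\mathcal Z$, condition (c) says that the random vector $\tilde{\boldsymbol\mu}(\mathbb X)$ is self-decomposable; see [19, Theorem 17.5].

**Example 1 (the vector of Leisen, Lijoi and Spanò).** Let $K$ be the law of $n$ independent standard exponentials. The measure (4) then has density

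$$\int_0^\infty e^{ns}\exp(-e^s|\boldsymbol y|)\,ds=\int_1^\infty u^{n-1}e^{-u|\boldsymbol y|}\,du,$$

which equals (3) after repeated integration by parts. This mixture form of (3) is due to Griffin and Leisen [9]. The sticks asked for in [12] are therefore given by (10), with all the $W_{i,z}$ independent.

The law of each stick vector is available in closed form. Indeed, $\boldsymbol G_i$ is independent of $\boldsymbol W_i$ and distributed as $\tilde{\boldsymbol\mu}(\mathbb X)$. For distinct $v_z\in(0,1)$ and $\lambda_z=v_z/(1-v_z)$, the Laplace transform in [12, equation (8)] yields

$$\mathbb P[V_{i,z}>v_z\text{ for all }z]=\mathbb E\,e^{-\langle\boldsymbol\lambda,\boldsymbol G_i\rangle}=\exp\Big\{-c\sum_{z=1}^n\frac{\lambda_z^{n-1}\log(1+\lambda_z)}{\prod_{z'\ne z}(\lambda_z-\lambda_{z'})}\Big\}.\qquad\square$$

### 4.2. Independent and identically distributed sticks

In (10) one has $\prod_{j\le i}(1-V_{j,z})=U_1\cdots U_i\,G_{i,z}/G_{0,z}$. The residual masses of the different coordinates thus stay comparable as $i$ grows. With i.i.d. stick vectors they drift apart, which is incompatible with Poisson jumps.

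**Proposition 2.** *If, for some $c$, $\tilde{\boldsymbol p}$ has a representation with i.i.d. $\boldsymbol V_i$, then all the $\tilde p_z$ coincide almost surely.*

*Proof.* Suppose that $\mathbb P[V_{1,1}\ne V_{1,2}]>0$, and take the enumeration of Lemma 1. The variables $\eta_j=\log(1-V_{j,1})-\log(1-V_{j,2})$ are i.i.d., with mean zero and finite positive variance. By (6), the Borel–Cantelli lemma and the strong law, almost surely

$$\log\frac{y_{i,1}}{y_{i,2}}=\sum_{j<i}\eta_j+O(\log i),\qquad-\log y_{i,1}=\frac ic+o(i).$$

By the first relation and Donsker's theorem, $k^{-1}\#\{i\le k:y_{i,1}>y_{i,2}\}$ converges in law to the arcsine distribution. By the second, so does $N_k/k$, where $N_k=\#\{i:y_{i,1}>\max(y_{i,2},e^{-k/c})\}$. But $N_k$ is Poisson with mean at most $c\rho((e^{-k/c},\infty))\le k+c$. Hence $\operatorname{Var}(N_k/k)\to0$, a contradiction. □

## 5. Normalized vectors with a given total mass

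### 5.1. The critical mass

Let $c^*$ be the supremum of the values of $c$ for which $\tilde{\boldsymbol p}$ has a representation, with $c^*=0$ if there are none. Normalization hides the scale of the jumps, and this leaves some extra freedom in choosing the order.

**Proposition 3.** *The vector $\tilde{\boldsymbol p}$ has a representation for every $c<c^*$, and $c^*=\infty$ if and only if condition (iv) of Theorem 1 holds. There is a bivariate $\nu$ with $1/2\le c^*<\infty$.*

*Proof.* Take an enumeration as in Lemma 1 at mass $c$, and keep each term independently with probability $c'/c<1$. The result is an enumeration at mass $c'$. In each coordinate, the new sticks are a function of the old sticks and the coin tosses. They therefore have the same law as the sticks of the thinned sequence $(\xi_i^{(c)})$, which is distributed as $(\xi_i^{(c')})$. This proves the first claim, and the second follows from Theorem 1.

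For the example, let $\varphi$ be the identity outside $[1,2]$ and the decreasing $\rho$-preserving involution on $[1,2]$. Let $\nu$ be the image of $\rho$ under $y\mapsto(y,\varphi(y))$. If (4) held, the measure (5) would be invariant under $(t,y)\mapsto(t,\varphi(y))$. It is not, because the conditional law of $t$ determines $y$. Hence $c^*<\infty$.

Now take $c=1/2$. Let $\boldsymbol x$ be the ranked points of a Poisson process with intensity $c\rho$, let $T=\sum_ix_i$, and recall that $\boldsymbol q=\boldsymbol x/T$ is independent of $T$. Let $M\le T$ be the number of points in $[1,2]$. Write $\mathsf S(\boldsymbol q,\cdot)$ for the law of the permutation generated by clocks of rates $x_i$. Write $\mathsf S'(\boldsymbol x,\cdot)$ for its law when all rates in $[1,2]$ are replaced by $2$. Since $2e^{-2t}\le2ye^{-yt}$ for $y\in[1,2]$, we have $\mathsf S'\le2^M\mathsf S$. Consequently

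$$\mathsf R(\boldsymbol q,\cdot):=\mathbb E\big[1_{\{M\ge1\}}\mathsf S'(\boldsymbol x,\cdot)\mid\boldsymbol q\big]\le\mathbb E\big[2^T1_{\{T\ge1\}}\big]\,\mathsf S(\boldsymbol q,\cdot)\le\mathsf S(\boldsymbol q,\cdot),$$

because $\mathbb E[2^T1_{\{T\ge1\}}]\le(1-\log2)^{-1/2}-\operatorname{erf}(1)<0.97$.

Draw a permutation $\pi$ from $\mathsf S'$ if $M\ge1$, and from $(\mathsf S-\mathsf R)/\mathbb P[M=0\mid\boldsymbol q]$ if $M=0$. Given $\boldsymbol q$, its law is $\mathsf S$. The enumeration $\boldsymbol y_i=(x_{\pi(i)},\varphi(x_{\pi(i)}))$ thus has i.i.d. $\mathrm{Beta}(1,c)$ sticks in its first coordinate.

The second coordinate sequence has the same law as the first. Indeed, on $\{M=0\}$ the two are equal, and on $\{M\ge1\}$ the map $\varphi$ preserves the law of the points, the value of $M$ and the clock rates. By Lemma 1, $c^*\ge1/2$. □

### 5.2. A necessary condition

The next result applies at every total mass. It says that an atom which is large in one coordinate is rarely very small in another.

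**Proposition 4.** *If $c^*>0$, then for all $a>0$ and $b\in(0,1)$,*

$$\nu(y_1>a,\ y_2\le\eta)=O(\eta^b)\qquad\text{as }\eta\downarrow0 .$$

*Proof.* Take an enumeration as in Lemma 1 at some mass $c$, and let $y_{(r),2}$ be the $r$-th largest jump of coordinate $2$. For $\varepsilon\in(0,1)$, let $A$ be the event that some index $i$ satisfies $y_{i,1}>T_1/2$ and $y_{i,2}\le\varepsilon y_{(r),2}$.

If $i>r$, then $\prod_{j\le r}(1-V_{j,1})>1/2$. If $i\le r$, then $\sum_{j\ge i}y_{j,2}\ge y_{(r),2}$, and so $V_{i,2}\le\varepsilon$. Therefore

$$\mathbb P(A)\le\frac{(c\log2)^r}{r!}+r\max(c,1)\,\varepsilon. \tag{11}$$

At most one index qualifies, and adding a point cannot decrease $y_{(r),2}$. The Mecke formula [11, Theorem 4.1] thus gives, for every $\delta>0$,

$$\mathbb P(A)\ge c\,\nu(y_1>a,\ y_2\le\varepsilon\delta)\;\mathbb P[T_1\le a,\ y_{(r),2}\ge\delta].$$

Take $\delta=e^{-2r/c}$. The number of jumps of coordinate $2$ above $\delta$ is Poisson with mean asymptotic to $2r$. So the last probability tends to $\mathbb P[T_1\le a]>0$ as $r\to\infty$.

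Finally, choose $r=\lfloor\tfrac14c(1-b)\log(1/\eta)\rfloor$ and $\varepsilon=\eta/\delta\le\eta^{(1+b)/2}$. Both terms in (11) are then $O(\eta^b)$. □

**Example 2 (Clayton Lévy copulas).** Let $\bar\rho(y)=\rho((y,\infty))$, and join two gamma margins by the Clayton Lévy copula with parameter $\theta>0$. Then

$$\nu(y_1>a,\ y_2\le\eta)=\bar\rho(a)-\{\bar\rho(a)^{-\theta}+\bar\rho(\eta)^{-\theta}\}^{-1/\theta},$$

which has order $|\log\eta|^{-\theta}$. Hence $c^*=0$ for every $\theta$. These Dirichlet processes share all their atoms, yet no dependence among the sticks in (2) produces them. □

### 5.3. Compound random measures

Following [9], let $\boldsymbol W$ be a random element of $\mathbb S$ whose coordinates, the *scores*, have a common law $H$. Let $\Lambda$ be a *directing* Lévy measure on $(0,\infty)$, and suppose that

$$\nu(A)=\int\mathbb P[x\boldsymbol W\in A]\,\Lambda(dx) \tag{12}$$

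has margins $\rho$. We shall use the following assumption.

**(M)** There is a sequence $(z_m)$ in $\mathcal Z$ such that, for every $z$, the law of $(W_z,W_{z_m})$ converges weakly to $H\otimes H$.

It holds for infinitely many independent scores, and for any stationary mixing sequence of scores.

**Theorem 2.** *Let $\nu$ be given by (12), with margins $\rho$, and assume (M). The following are equivalent.*

*(i) $\tilde{\boldsymbol p}$ has a stick-breaking representation for some $c>0$.*

*(ii) $\tilde{\boldsymbol\mu}$ has a representation with stationary sticks for every $c>0$.*

*(iii) There is a positive variable $B$, independent of $\boldsymbol W$, such that $BW_1$ is standard exponential.*

*(iv) $\Lambda(dx)=x^{-1}\ell(x)\,dx$ with $\ell$ non-increasing; that is, the directing CRM is self-decomposable.*

*Assumption (M) is needed only to deduce (iii) from (i).*

*Proof. (iii) implies (iv) and (ii).* Put $\Lambda'(dx)=x^{-1}\mathbb P[B>x]\,dx$. For $\operatorname{Re}w=1$, the margin condition and (iii) give

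$$\mathbb E[W_1^w]\int x^w\Lambda(dx)=\Gamma(w)=\mathbb E[W_1^w]\int x^w\Lambda'(dx),$$

and all the integrals converge absolutely. Since $\Gamma$ has no zeros, the finite measures $x\Lambda(dx)$ and $x\Lambda'(dx)$ have the same Fourier–Mellin transform. Hence $\Lambda=\Lambda'$, which is (iv).

Moreover, $\Lambda'=\int_0^\infty\mathbb P[e^{-s}B\in\cdot\,]\,ds$. So (4) holds with every $K_s$ equal to the law of $B\boldsymbol W$, and Proposition 1 gives (ii). Clearly (ii) implies (i).

*(iv) implies (iii).* Take $\ell$ right-continuous. The margin condition reads $\mathbb E\,\ell(y/W_1)=e^{-y}$ for almost every $y$. Letting $y\to0$ and $y\to\infty$ gives $\ell(0+)=1$ and $\ell(\infty)=0$. Thus $\ell$ is the survival function of a variable $B$ as in (iii).

*(i) implies (iii).* We first show that the common order asymptotically ignores the scores of coordinate $z_m$. Let $(J_l)$ be the points of a Poisson process with intensity $c\Lambda$, and let $(\boldsymbol W_l)$ be independent copies of $\boldsymbol W$, independent of $(J_l)$. By transfer, the enumeration of Lemma 1 can be written as $\boldsymbol y_i=A_i\boldsymbol W_{\pi(i)}$, where $\pi$ is a random permutation and $A_i=J_{\pi(i)}$.

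Fix $k$, distinct indices $l_1,\dots,l_k$ and a bounded continuous function $g$. Put

$$\zeta_m=g(W_{l_1,z_m},\dots,W_{l_k,z_m})-\int g\,dH^{\otimes k}.$$

By (M), $\mathbb E[\zeta_m\zeta_{m'}]\to0$ as $m\to\infty$, for each $m'$. As the $\zeta_m$ are uniformly bounded, projection onto their closed span shows that $\mathbb E[\zeta_mX]\to0$ for every $X\in L^2$. This is Rényi's mixing argument [18].

Take $X=h(A_1,\dots,A_k)\,1\{\pi(1)=l_1,\dots,\pi(k)=l_k\}$ with $h$ bounded, and sum over the indices by dominated convergence. It follows that $(y_{i,z_m})_{i\le k}$ converges in law to $(A_iW_i')_{i\le k}$, where the $W_i'$ are i.i.d. from $H$ and independent of $(A_i)$. The ratios of the $y_{i,z_m}$ are functions of the sticks, whose law does not depend on $m$. Hence

$$\Big(\frac{A_iW'_i}{A_1W'_1}\Big)_{i\ge1}\overset d=\Big(\frac{\xi_i}{\xi_1}\Big)_{i\ge1}. \tag{13}$$

Since $\mathbb E(\xi_2/\xi_1)^{3/4}<\infty$, independence gives $\int w^{\pm3/4}H(dw)<\infty$.

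We next remove the randomness of the arrival times from (13) by a change of measure. For $m\ge1$ and a positive sequence $x$, let

$$F_m(x)=\prod_{i=1}^m\Big(\frac{x_{m+2}}{x_i}\Big)^{1/2},\qquad\Psi_m(x)=\frac1m\sum_{i=1}^m\log\frac{x_{m+1}}{x_i}.$$

Both depend only on ratios. Under termwise products, $F_m$ is multiplicative and $\Psi_m$ is additive. Also $\mathbb EF_m(\xi)\le\Gamma(1/2)^m\,\Gamma(1+m/2)<\infty$. Weight both sides of (13) by $F_m/\mathbb EF_m(\xi)$. Then $\Psi_m(\xi)$ and $\Psi_m(AW')$ still have the same law, and multiplicativity preserves the independence of the factors on each side.

On the right, the spacings $\Delta_r=S_{r+1}-S_r$, $1\le r\le m$, become independent exponentials of rates $c+r/2$. The variables $E_1,\dots,E_m$ become i.i.d. $\mathrm{Gamma}(1/2,1)$, and the law of $E_{m+1}$ is unchanged. In

$$\Psi_m(\xi)=-\frac1m\sum_{r=1}^mr\Delta_r-\frac1m\sum_{i=1}^m\log E_i+\log E_{m+1},$$

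the first term has mean tending to $-2$ and variance at most $4/m$. The second converges in probability to a constant. So $\Psi_m(\xi)$ converges in law to the logarithm of a standard exponential, plus a constant.

On the left, $W'_1,\dots,W'_m$ become i.i.d. with law proportional to $w^{-1/2}H(dw)$, under which $\log w$ is integrable. The variable $W'_{m+1}$ keeps the law $H$ and remains independent of $(A_i)$. In

$$\Psi_m(AW')=\Psi_m(A)-\frac1m\sum_{i=1}^m\log W'_i+\log W'_{m+1},$$

the middle term therefore converges in probability to a constant.

It follows that, for some constant $\beta$, the sum $\Psi_m(A)+\beta+\log W'_{m+1}$ converges in law to the logarithm of a standard exponential. Its last term has a fixed law, so the weighted laws of $\Psi_m(A)+\beta$ are tight. If $\log B$ has any of their subsequential limits as its law, then $B$ satisfies (iii). □

For the gamma scores on which [9] concentrates, two coordinates already decide the matter.

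**Corollary 2.** *Let the scores be independent $\mathrm{Gamma}(\phi,1)$ variables, and let $\Lambda(dx)=x^{-1}(1-x)^{\phi-1}1_{(0,1)}(x)\,dx$. For every $c>0$ and any number of coordinates, at least two, $\tilde{\boldsymbol p}$ has a stick-breaking representation if and only if $\phi\ge1$.*

*Proof.* The margins equal $\rho$ by [9]. If $\phi\ge1$, condition (iv) of Theorem 2 holds, and it implies (ii) without (M). If $\phi<1$, then, since $\Lambda$ is carried by $(0,1)$,

$$\nu(y_1>a,\ y_2\le\eta)\ge\bar\rho(a)\,\mathbb P[W_2\le\eta].$$

The right-hand side has order $\eta^\phi$, so Proposition 4 gives $c^*=0$. □

The boundary case $\phi=1$ is exactly the vector (3) of Leisen, Lijoi and Spanò.
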